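# Entropy Risk for Markov Random Fields: The Bayesian Central Limit Theorem Can Fail at Every Parameter

Claude

*Autonomous unpublished manuscript*

(Abbreviated Title: Entropy Risk for Markov Fields)

**Abstract**

For regular independent observations, Clarke and Barron tied the asymptotic normality of the posterior to an expansion of the mutual information between parameter and data. We study both properties in exponential families of strictly positive, finite range Markov random fields on a finite alphabet, defined on a cube with free or periodic boundary. For every identifiable family of this kind and every bounded, compactly supported prior density, their formula is an asymptotic upper bound with bounded error. It is attained exactly when the posterior is asymptotically normal with the covariance predicted by the free energy.

Our main result is that normality can fail although the free energy has no singularity. We construct a planar family with the free energy of independent coin tosses. At every parameter value, neither the sufficient statistic, the maximum likelihood estimator, nor the posterior from a bounded, continuous, positive prior is asymptotically normal along any subsequence. A variant gives a pair Hamiltonian on the two dimensional torus whose energy violates the central limit theorem at all inverse temperatures outside a set of finite measure.

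*AMS subject classifications.* Primary 62F15, 62M40; secondary 62B10, 60F05, 82B20.

*Key words and phrases.* Mutual information, Bernstein–von Mises theorem, Gibbs field, Fisher information, spin-wave stiffness.

**1. Introduction.** This paper concerns the Bayes risk under entropy loss, and the large sample shape of the posterior, when the data form a Markov random field. We find a necessary and sufficient condition for the classical asymptotics to hold. We then show that it can be violated at all parameter values at once.

Let $X^n$ be an array of letters from a finite alphabet, indexed by the $N=n^\nu$ sites of $\Lambda_n=\{1,\dots,n\}^\nu$, with probability function

$$p_\theta(X^n)=Z_n(\theta)^{-1}\exp\{\theta^TT_n+U_n\},\qquad \theta\in\mathbf R^d. \tag{1.1}$$

Here $T_n$ and $U_n$ are sums of translates of real local functions, with free or periodic boundary. The functions $\psi_n=N^{-1}\log Z_n$ converge to a convex function $\psi$, the free energy; see Georgii (1988). The Fisher information per site is $J_n=\nabla^2\psi_n$. We write $J$ for the density of the absolutely continuous part of the measure $\nabla^2\psi$.

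Let $\Theta$ have prior density $w$ with entropy $H(w)$. The Bayes risk under entropy loss is the mutual information $I(\Theta;X^n)$. Define $\Delta_n$ by

$$I(\Theta;X^n)=\frac d2\log\frac N{2\pi e}+\frac12\int w(\theta)\log\det J(\theta)\,d\theta+H(w)-\Delta_n. \tag{1.2}$$

Let $w_n$ be the posterior density and $\phi_n$ the normal density with the same mean and covariance, and put

$$D_n=E\,D(w_n\,\|\,\phi_n). \tag{1.3}$$

For smooth families of independent observations, Clarke and Barron (1990) proved that $\Delta_n\to0$ and $D_n\to0$, and gave conditions under which the two statements are equivalent. See also Ibragimov and Hasminskii (1973) and Clarke (1999).

It is natural to expect the same of (1.1). The likelihood is analytic and log-concave. Critical points cause anomalies, as in Pickard (1987), but a convex function is twice differentiable almost everywhere, and a prior density ignores the remaining null set.

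We show how much of this expectation is correct. Suppose the family is identifiable and $w$ is bounded with compact support. Theorem 2.1 says that $\Delta_n$ is bounded and asymptotically nonnegative, and that it vanishes in the limit exactly when $J_n\to J$ in prior measure. No mixing is assumed. Theorem 2.2, the main result, gives a planar family with analytic $\psi$ for which

$$\liminf\Delta_n>0\quad\text{and}\quad\liminf D_n>0$$

for every such prior. In that family $\theta$ is an external field, and $T_n$ violates the central limit theorem at every $\theta$. Theorem 2.3 shows that, on the torus, a central limit theorem for the energy at almost every temperature is also false in general.

Normal limits for Markov fields have been obtained from weak dependence (Guyon 1995), from regions free of complex zeros of $Z_n$ (Iagolnitzer and Souillard 1979, Bryc 1993), and from correlation inequalities (Newman 1980, Garet 2003). Without such assumptions, Comets (1992) proved that maximum likelihood is consistent, and Comets and Janžura (1998) proved normality of the studentized pseudolikelihood estimator. For independent data, Brunel (2026) derives posterior normality from log-concavity with very little smoothness.

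The mechanism of our example has precedents in models with forbidden configurations or continuous spins. Winding numbers of dimers on a torus have discrete Gaussian limits (Boutillier and de Tilière 2009). A rotator model responds periodically to a twist (Prokof'ev and Svistunov 2000). For the XY model, the low temperature phase and its stiffness were studied rigorously by Fröhlich and Spencer (1981) and Chayes (1998). Ostlund (1981) predicted related behavior in asymmetric clock models. To our knowledge, failure of the central limit theorem on a parameter set of positive measure has not been proved for a strictly positive, finite range field on a finite alphabet.

Our construction takes a rotator whose edge weight is a trigonometric polynomial, so that its partition function is exactly that of a finite alphabet model. Polynomial weights were used to relate continuous and discrete spins by Domany, Mukamel, Nienhuis and Schwimmer (1981). To prove that the twist has an effect, we adapt the crossing argument of Patrascioiu and Seiler (1992) and Aizenman (1994). Their argument forbids large differences between neighboring angles. We remove that constraint by using the finite alphabet together with the rapid growth of a Chebyshev polynomial.

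The alphabets are large, and we do not estimate the positive lower limits. Our results concern the finite volume models (1.1), and not a window cut from an infinite volume Gibbs measure.

Section 2 states the results, and Section 3 proves the general criterion. Section 4 treats the rotator, which Section 5 turns into an exponential family. Section 6 gives applications to energy fluctuations and to estimation.

**2. Conditions and Main Results.** A *local sum* is specified by finitely many real functions, each of the letters in a given finite subset of $\mathbf Z^\nu$. With free boundary we add all translates whose sets lie in $\Lambda_n$. With periodic boundary we add all $N$ translates, reading coordinates modulo $n$. In (1.1), $U_n$ and the coordinates of $T_n$ are local sums whose defining functions do not depend on $n$.

We write $E_\theta$ for expectation under $p_\theta$, $E$ for expectation under the joint law of $(\Theta,X^n)$, and $W$ for the prior measure. Real random variables $Y_n$ are *asymptotically normal* if $(Y_n-a_n)/b_n$ converges in law to $N(0,1)$ for some constants $a_n$ and $b_n>0$.

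**Condition 1:** *For each nonzero $a\in\mathbf R^d$, there is a configuration on $\mathbf Z^\nu$ in which changing one letter changes the local sum $a^TT$.*

Only finitely many terms are involved in such a change. This is our identifiability condition.

**Condition 2:** *The prior density is bounded and has compact support.*

**Theorem 2.1:** *Assume Conditions 1 and 2. Then $\Delta_n$ and $D_n$ are bounded, and $\liminf\Delta_n\ge0$. Along any subsequence, the following are equivalent.*

*i) $\Delta_n\to0$.*

*ii) $D_n\to0$, and $N\,\mathrm{COV}(\Theta\mid X^n)\to J(\Theta)^{-1}$ in probability.*

*iii) $J_n\to J$ in $W$-measure.*

*iv) The Prokhorov distance between $N(0,J(\theta))$ and the $p_\theta$-law of $N^{-1/2}(T_n-E_\theta T_n)$ tends to zero in $W$-measure.*

**Theorem 2.2:** *There is a family (1.1) with $\nu=2$ and $d=1$, satisfying Condition 1, in which $T_n$ is a sum of single site terms and each term of $U_n$ involves only the corners of a unit square. With either free or periodic boundary, it has the following properties.*

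*a) For some positive integers $a$ and $b$,*

$$\psi(\theta)=\mathrm{const}+a\log(1+e^\theta)+b\log(1+e^{2\theta}).$$

*Uniformly in $\theta\in\mathbf R$ and $n\ge3$,*

$$\log Z_n(\theta)-\log Z_n(0)=N(\psi(\theta)-\psi(0))+O(1).$$

*On compact sets, $J_n$ is bounded and bounded away from zero, uniformly in $n\ge 3$.*

*b) For every $\theta$, neither $T_n$ nor the maximum likelihood estimator is asymptotically normal under $p_\theta$ along any subsequence.*

*c) If $w$ is bounded and $\theta$ is a Lebesgue point of $w$ with $w(\theta)>0$, then*

$$\liminf_{n\to\infty}E_\theta\inf_\phi\int|w_n-\phi|>0,$$

*where the infimum is over all normal densities.*

*d) For every prior satisfying Condition 2, $\liminf\Delta_n>0$ and $\liminf D_n>0$.*

The proof describes what replaces the normal law. In each subsequential limit, the rescaled posterior is a normal density multiplied by a nonconstant periodic function.

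**Theorem 2.3:** *There are a finite alphabet and a translation invariant, integer valued pair interaction on $\mathbf Z^2$, between sites that differ by $(1,0)$, $(0,1)$ or $(1,1)$, with the following property. Let $\mathcal H_n$ be its energy with periodic boundary. For every $\beta>0$ outside a set of finite Lebesgue measure, $\mathcal H_n$ is not asymptotically normal under the law proportional to $e^{-\beta\mathcal H_n}$.*

We give three illustrations of criterion *iii)*. When $\nu=1$, the Perron–Frobenius theorem makes $\psi_n$ converge on a complex neighborhood of every real point. So *iii)* holds, and the lattice dimension in Theorem 2.2 is the smallest possible.

Next, let $\theta$ be the external field of a ferromagnetic Ising model, in any dimension and at any temperature. By Griffiths, Hurst and Sherman (1970), the odd functions $\psi_n'$ are concave on $(0,\infty)$. Their derivatives therefore converge to $J$ almost everywhere. All four statements hold, even for priors that straddle the transition at $\theta=0$.

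Finally, for $\nu\ge3$, place independent copies of the field of Theorem 2.2 on parallel planes. This leaves $\psi_n$ unchanged, so *iii)* still fails along every subsequence. Thus $\liminf\Delta_n>0$ occurs in every dimension $\nu\ge2$.

**3. The mutual information of a general field.** We use three known inequalities. Let $\pi=e^{-V}$ be a density on an open convex set in $\mathbf R^d$, with $V$ smooth and $\nabla^2V$ positive definite. Write $\pi(f)=\int f\pi$. Then

$$\mathrm{Var}_\pi f\le\pi\big(\nabla f^T(\nabla^2V)^{-1}\nabla f\big),\qquad \mathrm{Var}_\pi V\le d. \tag{3.1}$$

The first is due to Brascamp and Lieb (1976). For the second see Fradelizi, Madiman and Wang (2016).

For the third, let $\gamma$ be the standard normal law. Let $\mu$ have mean zero, finite relative Fisher information $\mathcal I=\int|\nabla\log(d\mu/d\gamma)|^2d\mu$, and satisfy $\lambda\,\mathrm{Var}_\mu f\le\int|\nabla f|^2d\mu$ for all smooth $f$, where $\lambda>0$. Fathi, Indrei and Ledoux (2016) prove that

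$$D(\mu\|\gamma)\le\tfrac12\kappa(\lambda)\,\mathcal I,\qquad \kappa(\lambda)=\frac{1-\lambda+\lambda\log\lambda}{(1-\lambda)^2}<1, \tag{3.2}$$

with $\kappa(1)=1/2$. Our upper bound on the mutual information is a localized form of the argument of Efroimovich (1979). The lower bound follows the maximum entropy argument of Clarke and Barron (1990).

**Proof of Theorem 2.1:** Choose a cube $Q=(-L,L)^d$ containing the support of $w$.

*Step 1: Strong convexity.* Let $r$ exceed the range of the local functions. Place in $\Lambda_n$ a number of order $N$ of cubes of side $2r+1$, more than $r$ apart from each other and from the boundary. Given the letters outside them, these cubes are independent, and $T_n$ is a constant plus one term for each cube.

Each configuration of a cube has conditional probability bounded below, uniformly for $\theta\in\bar Q$. By Condition 1, for each unit vector $a$, two such configurations give values of $a^TT_n$ that differ by at least a fixed amount. Hence there is a $c>0$ such that $J_n\ge cI$ on $\bar Q$ for large $n$. It follows that $J\ge cI$ almost everywhere on $Q$. As $J$ is locally integrable, the integral in (1.2) is finite.

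*Step 2: A log-concave posterior.* Let $w_0=e^{-V_0}$ be the density on $Q$ proportional to $\prod_i\cos^4(\pi\theta_i/2L)$. Then $V_0$ is convex, $w_0\nabla^2V_0$ is integrable, and $\rho=w/w_0$ is bounded. Let $E_0$ denote expectation when the prior is $w_0$. Let $\pi=e^{-V}$ be the corresponding posterior, with mean $\bar\theta$. We have

$$w_n=\frac{\rho\,\pi}{\pi(\rho)},\qquad \nabla^2V=NJ_n+\nabla^2V_0\ge cNI.$$

By (3.1), applied to linear and quadratic functions, the fourth moments of $\sqrt N(\theta-\bar\theta)$ under $\pi$ are uniformly bounded.

For bounded measurable $f$ we have $E_0|f(\Theta)-\pi(f)|^2\to0$. This follows from (3.1) when $f$ is Lipschitz, and in general by approximation in $L^2(w_0)$. Consequently, if $\xi_n$ is a function of the parameter and the data with $E_0\xi_n^2$ bounded, then

$$E|w_n(\xi_n)-\pi(\xi_n)|\le E_0\big|(\rho(\Theta)-\pi(\rho))\,\xi_n\big|\to0. \tag{3.3}$$

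Take $\xi_n=V-\pi(V)$, as (3.1) permits. Note also that

$$E\log\frac{\rho(\Theta)}{\pi(\rho)}=E_0\big[\rho\log\rho-\pi(\rho)\log\pi(\rho)\big]\to0.$$

Together these give $H(\Theta\mid X^n)=EH(\pi)+o(1)$, and so

$$\Delta_n=E\Big[H(\pi)+\frac d2\log\frac N{2\pi e}+\frac12\log\det J(\Theta)\Big]+o(1). \tag{3.4}$$

We also need uniform consistency. The log likelihood has Lipschitz constant $O(N)$, and a ball of radius $1/N$ about a point of $\bar Q$ has $w_0$-mass at least a constant times $N^{-5d}$. Hence

$$\pi\{|\theta'-\theta|\ge\eta\}\le CN^{5d}\max_{\theta'}\,p_{\theta'}/p_\theta,$$

where the maximum is over a net of $O(N^d)$ points of $\bar Q$ at distance at least $\eta$ from $\theta$. Strong convexity gives $E_\theta(p_{\theta'}/p_\theta)^{1/2}\le e^{-cN\eta^2/8}$ at these points. A probability is at most its square root, so for every $\eta>0$,

$$\sup_{\theta\in\bar Q}E_\theta\,\pi\{|\theta'-\theta|\ge\eta\}\to0. \tag{3.5}$$

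*Step 3: The sign of $\Delta_n$.* Integration by parts gives

$$A_n:=N^{-1}\pi(\nabla V\nabla V^T)=\pi(J_n)+N^{-1}\pi(\nabla^2V_0)\ge cI.$$

Let $\mu_n$ be the law of $(NA_n)^{1/2}(\theta-\bar\theta)$ under $\pi$. Its Fisher information matrix is the identity, and direct calculation shows that

$$\delta_n:=H(\pi)+\tfrac12\log\det\frac{NA_n}{2\pi e}=\tfrac12\mathcal I-D(\mu_n\|\gamma).$$

By (3.1), we may apply (3.2) with $\lambda=c/\|A_n\|$. Therefore

$$\delta_n\ge\big(\kappa(c/\|A_n\|)^{-1}-1\big)D(\mu_n\|\gamma)\ge0. \tag{3.6}$$

The nonnegative matrix measures $J_n\,d\theta$ have locally bounded mass and converge vaguely to $\nabla^2\psi$. In particular $E\,\mathrm{tr}A_n$ is bounded. If $B$ is a continuous matrix function with compact support in $Q$, then (3.5) yields

$$E_0\,\mathrm{tr}(B(\Theta)A_n)=E_0\,\mathrm{tr}(\pi(B)J_n(\Theta))+o(1)\to\int w_0\,\mathrm{tr}(B\,d\nabla^2\psi). \tag{3.7}$$

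Given $0<\eta<1$, choose a compact $G\subset Q$ with $W(G^c)\le\eta$ that is null for the singular part of $\nabla^2\psi$. By Lusin's theorem we may arrange that $\rho$ and $J$ are continuous on $G$, with $J\ge cI$ there. Extend $\rho J^{-1}$ from $G$ to a continuous nonnegative definite function, multiply it by cutoffs decreasing to $\mathbf 1_G$, and apply (3.7). The result is

$$\limsup E\big[\mathbf 1_G(\Theta)\big(\mathrm{tr}(J(\Theta)^{-1}A_n)-d\big)\big]\le0. \tag{3.8}$$

Since $\log\det A\le d\sqrt{\mathrm{tr}A}$ and $J\ge cI$, the Cauchy–Schwarz inequality gives

$$E\big[\mathbf 1_{G^c}(\Theta)\log\det(J(\Theta)^{-1}A_n)\big]\le C\sqrt\eta.$$

Put $\Psi_n=\mathrm{tr}(J(\Theta)^{-1}A_n)-d-\log\det(J(\Theta)^{-1}A_n)$, which is nonnegative. Insert the last two bounds in (3.4) and let $\eta\to0$. We obtain

$$\Delta_n\ge E\delta_n+\tfrac12E\min(\Psi_n,1)-o(1). \tag{3.9}$$

Thus $\liminf\Delta_n\ge0$.

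Now let $\Gamma_n=N\,\mathrm{COV}(\Theta\mid X^n)$ and $L_n=\log\det(J(\Theta)\Gamma_n)$. Since $D(w_n\|\phi_n)=H(\phi_n)-H(w_n)$, we have the identity of Clarke and Barron,

$$\Delta_n+D_n=\tfrac12EL_n. \tag{3.10}$$

Both $E\,\mathrm{tr}\Gamma_n\le NE|\Theta-\bar\theta|^2$ and $E\,\mathrm{tr}J(\Theta)$ are bounded, so $L_n^+$ is bounded in $L^2$. Hence $\Delta_n$ and $D_n$ are bounded.

*Step 4: i) implies iii) and iv).* By (3.9), $A_n\to J(\Theta)$ and $\delta_n\to0$ in probability. By (3.6) and Pinsker's inequality, the $\pi$-density of $\sqrt N(\theta-\bar\theta)$ converges in $L^1$, in probability, to the $N(0,J(\Theta)^{-1})$ density. For log-concave densities this implies locally uniform convergence of the logarithms. Indeed, one may pass to almost everywhere convergent subsequences and use Rockafellar (1970, Theorem 10.8).

The variables $\sqrt N(\Theta-\bar\theta)$ are bounded in probability, and $w_0$ is continuous and positive at $\Theta$. So there are random vectors $b_n$ such that

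$$N\big[\psi_n(\Theta+h/\sqrt N)-\psi_n(\Theta)\big]-b_n^Th\to\tfrac12h^TJ(\Theta)h$$

locally uniformly in $h$, in probability. By convexity the gradients at $h=0$ converge, so we may take $b_n=\sqrt N\nabla\psi_n(\Theta)$. The left side is then the cumulant generating function of $N^{-1/2}(T_n-E_\theta T_n)$ at $\theta=\Theta$. Its convergence gives convergence of both the law and the covariance.

*Step 5: The other implications.* Either *iii)* or, by Fatou's lemma, *iv)* gives $J_n\ge J-o(1)I$ in $W$-measure. Thus $J_n^{-1}\le J^{-1}+r_nI$ almost everywhere on $Q$, where $0\le r_n\le1/c$ and $r_n\to0$ in $W$-measure. By (3.1),

$$N\,\mathrm{Cov}_\pi\le\pi(J^{-1})+\pi(r_n)I.$$

By (3.3), $\pi(r_n)$ and $\Gamma_n-N\,\mathrm{Cov}_\pi$ tend to zero in probability. Also $\pi(J^{-1})\to J(\Theta)^{-1}$ in probability. Hence

$$\Gamma_n\le J(\Theta)^{-1}+o_P(1)I. \tag{3.11}$$

Statement *ii)* implies (3.11) as well.

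Under (3.11), $L_n^+\to0$ in probability, and therefore in mean. Then (3.10) gives $\Delta_n+D_n+\frac12EL_n^-\to0$, so each of the three terms tends to zero. Finally, $L_n\to0$ and (3.11) force $\Gamma_n\to J(\Theta)^{-1}$ in probability. Thus (3.11) implies *i)* and *ii)*. Every step applies along subsequences. □

**4. A rotator model on a finite alphabet.** Let $q_k$ be the Chebyshev polynomial of degree $k$. Put $m=2k+2$, $\delta=1/(16m)$, and

$$F(y)=1+\int_{-1}^y(y-z)\,q_k(1+2z)^2\,dz.$$

This polynomial has degree $m$ and rational coefficients. On $[-1,1]$ it is convex, nondecreasing and at least one. Since $|q_k|\le1$ on $[-1,1]$, we have $F(0)\le2$. On $[1,\infty)$ the polynomial $q_k$ increases, and $q_k(1+\delta)\ge\frac12(1+\sqrt{2\delta})^k$. Integrating over $[\delta/2,\delta]$ gives

$$F(\delta)\ge\frac{\delta^2}{32}\big(1+\sqrt{2\delta}\big)^{2k},$$

which grows faster than any power of $k$. We fix $k$ so large that

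$$\varepsilon:=3/F(\delta)\le\delta^4/512, \tag{4.1}$$

and set $v(\varphi)=F(\cos\varphi)$.

**Lemma 4.1:** *There is a probability $\lambda$ on a finite set $\mathcal S$ of angles that agrees with the uniform distribution on trigonometric polynomials of degree at most $6m$. It is invariant under reflection in each coordinate axis, and its masses are positive rationals. At each point of $\mathcal S$, the cosine and sine are rational and at least $\delta$ in absolute value.*

**Proof:** At the $16m$ angles $(2j+1)\pi/(16m)$, the cosine and sine are at least $2\delta$ in absolute value. The vectors $(\cos l\varphi,\sin l\varphi)_{1\le l\le6m}$ at these angles sum to zero. They span $\mathbf R^{12m}$, because a nonzero trigonometric polynomial of degree at most $6m$ has at most $12m$ zeros. So the origin is interior to their convex hull.

This remains true when the angles are moved slightly to rational points of the circle, respecting both reflections. The equations for the masses then have rational coefficients and a strictly positive solution. They therefore have a strictly positive rational solution, which we average over the reflections. □

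For $n\ge3$, join each site $x$ of the torus $(\mathbf Z/n\mathbf Z)^2$ to $x+e$ for $e\in\{e_1,e_2,e_1+e_2\}$. For $u\in\mathbf R^2$ and $s\ge0$ define

$$\mathcal Z_n(u,s)=\int\prod_{x,e}\Big[s+v\Big(\varphi_{x+e}-\varphi_x-\frac{u\cdot e}n\Big)\Big]\prod_x\frac{d\varphi_x}{2\pi}. \tag{4.2}$$

Each site meets six edges. By Lemma 4.1, every $d\varphi_x/2\pi$ may therefore be replaced by $\lambda(d\varphi_x)$, whatever the value of $u$. For real $u$ let

$$g_n(u,s)=\log\frac{\mathcal Z_n(ue_1,s)}{\mathcal Z_n(0,s)}.$$

**Lemma 4.2:** *For $n\ge3$ and $0\le s\le1$, the function $g_n(\cdot,s)$ has period $2\pi$, and its Lipschitz constant is bounded independently of $n$ and $s$. Moreover $g_n(0,s)=0$ and*

$$g_n(\pi,s)\le-\log(3/2). \tag{4.3}$$

**Proof:** The substitution $\varphi_x\mapsto\varphi_x+2\pi x_1/n$ proves periodicity. The second derivative of $g_n$ in $u$ is a variance plus $n^{-2}$ times the expectation of a sum of $2n^2$ values of $(\log(s+v))''$. It is thus at least $-C$. The first derivative vanishes somewhere in every period, so its absolute value is at most $2\pi C$. It remains to prove (4.3).

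*Step 1: A graphical representation.* Let $\iota\in\{0,1\}^2$ and $u=\pi\iota$. In (4.2) substitute $\varphi_x\mapsto\varphi_x+u\cdot x/n$, using representatives $x\in\{0,\dots,n-1\}^2$. With $F_s=F+s$, the weight of an edge $xy$ becomes

$$F_s\big(\zeta_{xy}\cos(\varphi_y-\varphi_x)\big),\qquad\zeta_{xy}=\pm1.$$

Along a closed walk with winding vector $z\in\mathbf Z^2$, the product of the signs $\zeta$ is $(-1)^{\iota\cdot z}$. Having made this substitution, we replace the uniform distribution by $\lambda$.

Write $(\cos\varphi_x,\sin\varphi_x)=(\sigma_x^1r_x^1,\sigma_x^2r_x^2)$, with $r_x^i\ge\delta$ and $\sigma_x^i=\pm1$. Under $\lambda$ the signs are independent, uniform, and independent of $r$. For an edge $xy$ put $a_i=r_x^ir_y^i$ and $\tau_i=\zeta_{xy}\sigma_x^i\sigma_y^i$. Then

$$a_i\ge\delta^2,\qquad\delta\le a_1+a_2\le1.$$

With $F_{\pm\pm}=F_s(\pm a_1\pm a_2)$, the weight of the edge is

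$$F_s(\tau_1a_1+\tau_2a_2)=\sum_{B\subset\{1,2\}}b_B\prod_{i\in B}\mathbf 1\{\tau_i=1\},$$

where

$$b_\emptyset=F_{--},\quad b_{\{1\}}=F_{+-}-F_{--},\quad b_{\{2\}}=F_{-+}-F_{--},$$

$$b_{\{1,2\}}=F_{++}-F_{+-}-F_{-+}+F_{--}.$$

These coefficients are nonnegative, because $F_s$ is positive, nondecreasing and convex. This is the random cluster expansion of an Ashkin–Teller model; see Pfister and Velenik (1997).

Choose a set $B_e$ for each edge $e$. Let $\omega_i$ be the graph of edges with $i\in B_e$, and $k(\omega_i)$ its number of components. Summing over $\sigma^i$ gives $2^{k(\omega_i)}$ if $\iota\cdot z$ is even for every closed walk in $\omega_i$, and zero otherwise. Let $\mathbf P$ be the probability on pairs $(r,(B_e))$ whose mass is proportional to the $\lambda$-probability of $r$ times

$$2^{k(\omega_1)+k(\omega_2)}\prod_eb_{B_e}.$$

We have shown that

$$1-\frac{\mathcal Z_n(\pi\iota,s)}{\mathcal Z_n(0,s)}=\mathbf P\{\omega_1\text{ or }\omega_2\text{ has a closed walk with }\iota\cdot z\text{ odd}\}. \tag{4.4}$$

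*Step 2: Comparison with independent percolation.* Condition on $r$. Give an edge type 1 if $a_1\ge a_2$, and type 2 otherwise. The coefficients $b_B$ sum to $F_{++}$, and those with $1\notin B$ sum to $F_{-+}$. For an edge of type 1,

$$F_{-+}/F_{++}\le F_s(0)/F_s(\delta)\le\varepsilon.$$

For any edge, monotonicity and convexity give

$$F_{-+}\le F_s(a_2)\le\frac{a_2F_{++}+a_1F_s(0)}{a_1+a_2},$$

so that $1-F_{-+}/F_{++}\ge a_1(1-\varepsilon)\ge\delta^2/2$. The same bounds hold with the indices exchanged.

Changing one $B_e$ alters $2^{k(\omega_1)+k(\omega_2)}$ by a factor of at most four. Given all other edges, the probability that $e\in\omega_i$ is therefore at least $\delta^2/8$. If $e$ has type $i$, it is at least $1-4\varepsilon$. By revealing edges one at a time, we see that each $\omega_i$ stochastically dominates independent percolation with these probabilities.

The triangles $t_x=\{x,x+e_1,x+e_1+e_2\}$ partition the edges. Call a triangle *$i$-connected* if at least two of its edges belong to $\omega_i$, so that its three vertices are joined. Let $p_i(x)$ be the probability of this event in the $i$th independent percolation.

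Two of the three edges of any triangle have the same type. Hence one of $p_1(x)$, $p_2(x)$ is at least $1-8\varepsilon$, while both are at least $\delta^4/64$. By (4.1),

$$p_1(x)+p_2(x)\ge1.$$

Color the triangles independently, giving $t_x$ color 1 with probability $p_1(x)$ and color 2 otherwise. For each $i$ separately, the set of $i$-connected triangles stochastically dominates the set of triangles of color $i$.

*Step 3: A winding cycle.* Two distinct triangles $t_x$ and $t_y$ share a vertex exactly when $x$ and $y$ are neighbors. Lift any coloring periodically to the plane. By the Hex theorem (Gale 1979), a square of side greater than $n^2$ is crossed by a monochromatic path. Such a path visits two different lifts of one site.

The torus therefore has a monochromatic closed walk with nonzero winding vector, and hence a monochromatic simple cycle with nonzero winding vector. The latter vector is primitive, since the cycle is a simple closed curve. In particular it is nonzero modulo two. A cycle of $i$-connected triangles yields a closed walk in $\omega_i$ with the same winding vector.

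Let $\mathcal E_i$ be the event that $\omega_i$ has a closed walk whose winding vector is nonzero modulo two. Step 2 now gives

$$\mathbf P(\mathcal E_1\mid r)+\mathbf P(\mathcal E_2\mid r)\ge1,$$

and so $\mathbf P(\mathcal E_1\cup\mathcal E_2)\ge1/2$. If $z$ is nonzero modulo two, then $\iota\cdot z$ is odd for two of the three nonzero $\iota$. The three probabilities in (4.4) thus sum to at least one.

They are equal, because the graph automorphism $e_1\mapsto e_2\mapsto-e_1-e_2$ preserves $\mathbf P$ and cyclically permutes the nonzero classes modulo two. Each is therefore at least $1/3$, which proves (4.3). □

**5. Nonnormality of the posterior.** We use Pólya's theorem: if a real polynomial $P$ is positive on $[0,\infty)$, then for all large $R$, every coefficient of $(1+t)^RP(t)$ up to its degree is positive. See Hardy, Littlewood and Pólya (1952, Section 2.24).

**Proof of Theorem 2.2:** *Step 1: The family on the torus.* Put $t=e^\theta$ and $\alpha=\alpha(\theta)=2\arctan t$. Then

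$$\cos(\varphi-\alpha)=\frac{(1-t^2)\cos\varphi+2t\sin\varphi}{1+t^2}.$$

So $(1+t^2)^mv(\varphi-\alpha)$ is a polynomial in $t$, positive on $[0,\infty)$. Its degree is $2m$, with leading coefficient $v(\varphi-\pi)$. Choose one $R\ge1$ such that, for each difference $\varphi$ of two points of $\mathcal S$,

$$(1+t)^R(1+t^2)^mv(\varphi-\alpha)=\sum_{j=0}^{R+2m}c_j(\varphi)t^j,\qquad c_j(\varphi)>0. \tag{5.1}$$

Let the letter at $x$ be $(\varphi_x,j_x,j_x')\in\mathcal S\times\{0,\dots,R+2m\}^2$. Give a configuration the weight

$$\prod_x\lambda(\varphi_x)\,v(\varphi_{x+e_2}-\varphi_x)\,c_{j_x}(\varphi_{x+e_1}-\varphi_x)\,c_{j_x'}(\varphi_{x+e_1+e_2}-\varphi_x)\,e^{\theta(j_x+j_x')}. \tag{5.2}$$

This has the form (1.1), with $T_n=\sum_x(j_x+j_x')$. Summing first over $j$ and $j'$, we find that its partition function is

$$\big[(1+t)^R(1+t^2)^m\big]^{2n^2}\mathcal Z_n(n\alpha e_1,0). \tag{5.3}$$

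*Step 2: One family for both boundaries.* Fold the torus of side $2n$ onto $\Lambda_n$. To do so, label its sites by $(x,\eta)\in\Lambda_n\times\{\pm1\}^2$, the $i$th coordinate being $x_i$ if $\eta_i=1$ and $2n+1-x_i$ otherwise. The new letter at $x$ consists of the four old letters above it.

Let $\chi_i=\mathbf 1\{x+\eta_ie_i\in\Lambda_n\}$. A forward step in coordinate $i$ replaces $x_i$ by $x_i+\eta_i$ if $\chi_i=1$, and reverses $\eta_i$ if $\chi_i=0$. The logarithm of the weight of an edge leaving $(x,\eta)$ is therefore a multilinear polynomial in $\chi_1,\chi_2$. The coefficient of $\prod_{i\in B}\chi_i$ is a fixed function of the letters in the box

$$\Big\{x+\sum_{i\in B'}\eta_ie_i:\ B'\subset B\Big\},$$

and $\prod_{i\in B}\chi_i$ is the indicator that this box lies in $\Lambda_n$.

Thus the folded model is a family (1.1) with free boundary. Its terms involve only unit squares, and Condition 1 holds. If the same local functions are used with periodic boundary, every $\chi_i$ becomes one, and we obtain four independent reflected copies of (5.2).

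In both cases (5.3) gives

$$\log Z_n(\theta)=N\psi(\theta)+c_n+\gamma_n(n\alpha(\theta)), \tag{5.4}$$

where $c_n$ does not depend on $\theta$, and $\psi$ is as in *a)* with $a=8R$ and $b=8m$. Here $\gamma_n(u)=g_{2n}(2u,0)$ for free boundary and $\gamma_n(u)=4g_n(u,0)$ for periodic boundary. By Lemma 4.2, the functions $\gamma_n$ have period $2\pi$, are uniformly bounded and uniformly Lipschitz, and have oscillation at least $\log(3/2)$.

*Step 3: The sufficient statistic.* Fix $\theta$, and let $K_n$ be the cumulant generating function of $S_n=(T_n-N\psi'(\theta))/n$. Since $N=n^2$, (5.4) gives

$$K_n(h)=\tfrac12J(\theta)h^2+\gamma_n\big(n\alpha(\theta)+\alpha'(\theta)h\big)-\gamma_n(n\alpha(\theta))+O(1/n),$$

uniformly for bounded $\theta$ and $h$. In particular $J_n(\theta)=\mathrm{Var}_\theta S_n\le e^{K_n(1)}+e^{K_n(-1)}$ is bounded on compact sets. With (5.4) and Step 1 of Section 3, this proves *a)*.

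We have $\alpha'(\theta)=1/\cosh\theta>0$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which, locally uniformly,

$$K_n(h)\to K(h)=\tfrac12J(\theta)h^2+g(h). \tag{5.5}$$

Here $g(0)=0$, and $g$ is nonconstant with period $p=2\pi\cosh\theta$. Then $S_n$ converges in law to a variable $S$ with cumulant generating function $K$. As $K$ is not a polynomial, $S$ is neither normal nor degenerate. By the convergence of types theorem, $T_n$ is not asymptotically normal along the original subsequence.

*Step 4: The maximum likelihood estimator.* Work along a subsequence satisfying (5.5), and write $J=J(\theta)$. The function $K'$ is an increasing homeomorphism of $\mathbf R$, and $K_n'\to K'$ locally uniformly. So $\hat\theta_n$ exists with probability tending to one, and

$$n(\hat\theta_n-\theta)=(K_n')^{-1}(S_n)\to Y=(K')^{-1}(S)$$

in law. The variable $Y$ is nondegenerate.

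By (5.5), $K(h+p)-K(p)=K(h)+Jph$. Thus tilting the law of $S$ by $e^{pS-K(p)}$ gives the law of $S+Jp$. Since $K'(y+p)=K'(y)+Jp$, the law of $Y+p$ has density $e^{pK'(y)-K(p)}$ with respect to the law of $Y$. If $Y$ were normal, the logarithm of this density would be affine, and $K$ would be quadratic. Hence $Y$ is not normal, and convergence of types completes the proof of *b)*.

*Step 5: The posterior.* The posterior density of $h=n(\Theta-\theta)$ is proportional to $w(\theta+h/n)e^{hS_n-K_n(h)}$. Along a subsequence satisfying (5.5), if $y_n\to y$, then

$$w(\theta+h/n)e^{hy_n-K_n(h)}\to w(\theta)e^{hy-K(h)}\quad\text{in }L^1(dh).$$

On compact sets this is the Lebesgue point property. For the tails, convexity and $K(h)/|h|\to\infty$ give $K_n(h)\ge(|y|+2)|h|$ outside a fixed compact set, for all large $n$.

The $L^1$ distance from the posterior to the normal family therefore converges in law to the corresponding distance for the density proportional to $e^{hS-K(h)}$. That density is never normal, and the normal densities form a closed subset of $L^1$. So the limiting distance is positive. As the initial subsequence was arbitrary, *c)* follows.

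Part *c)* applies at $W$-almost every $\theta$. Fatou's lemma and Pinsker's inequality then give $\liminf D_n>0$. If $\liminf\Delta_n$ were zero, statement *iv)* of Theorem 2.1 would hold along a subsequence. Along a further subsequence, $T_n$ would be asymptotically normal for $W$-almost every $\theta$, contrary to *b)*. This proves *d)*. □

**6. Applications.** We first make the temperature the parameter. Because the interaction disappears at $\beta=0$, the edge weight must now change shape as well as rotate. This is the purpose of the variable $s$ in Lemma 4.2.

**Proof of Theorem 2.3:** *Step 1: The Hamiltonian.* Let $t=e^{-\beta}$ and $\alpha=2\arctan t$, and fix an integer $M>\max v$. For each edge direction $e$, and each difference $\varphi$ of points of $\mathcal S$, consider

$$P_{e,\varphi}(t)=(1+t)^R(1+t^2)^m\big[(1-t^3)\,v(\varphi-\alpha\,e_1\!\cdot e)+Mt^3\big].$$

By Lemma 4.1 this polynomial has rational coefficients. The bracket equals $v+t^3(M-v)$, which is positive for $t\ge0$. For large $R$, all these polynomials therefore have positive coefficients. Their value at $t=1$ is $2^{R+m}M$, whatever $e$ and $\varphi$ may be.

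After multiplication by a common integer, the coefficients are positive integers with a common sum $q$. So there are integers $h_e(\varphi,i)$, $1\le i\le q$, such that $\sum_it^{h_e(\varphi,i)}$ is a fixed multiple of $P_{e,\varphi}(t)$.

Let the letter at $x$ consist of three indices $i_{x,e}\in\{1,\dots,q\}$, and one entry $\varphi_x$ of a list in which each point of $\mathcal S$ is repeated in proportion to its mass. Define

$$\mathcal H_n=\sum_{x,e}h_e(\varphi_{x+e}-\varphi_x,\,i_{x,e}).$$

With $s(\beta)=M/(e^{3\beta}-1)$, summation over the letters gives

$$\log\sum e^{-\beta\mathcal H_n}=Nf(\beta)+\Phi_n(\beta)+g_n(n\alpha(\beta),s(\beta)). \tag{6.1}$$

Here $f$ is smooth on $(0,\infty)$ and independent of $n$, and $\Phi_n(\beta)=\log\mathcal Z_n(0,s(\beta))$.

*Step 2: The exceptional set.* The function $\mathcal Z_n(0,s)$ is a polynomial in $s$ with nonnegative coefficients. Its logarithm is convex and nondecreasing in $\log s$, with derivative at most $3Ns$ because $v\ge1$. Also $\log s(\beta)$ is convex and decreasing. Hence $\Phi_n$ is convex, and $-CNe^{-3\beta}\le\Phi_n'\le0$ for $\beta\ge1$.

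Take an integer $b\ge2$ so large that $s(b-1)\le1$. Then $\int_{b-1}^{b+2}\Phi_n''/N\le Ce^{-3b}$. Let $\mathcal B_n$ be the set of $\beta\in[b,b+1]$ that lie in some subinterval of $[b-1,b+2]$ on which the average of $\Phi_n''/N$ exceeds $e^{-2b}/100$.

The Hardy–Littlewood maximal inequality bounds the measure of $\mathcal B_n$ by $C'e^{-b}$. By Fatou's lemma the same bound holds for $\liminf_n\mathcal B_n$. These bounds are summable in $b$. It therefore suffices to treat a point $\beta\in[b,b+1]$ that lies outside $\mathcal B_n$ along a subsequence.

*Step 3: The limit law.* Along that subsequence, for $|h|\le n$, the convex functions

$$a_n(h)=\Phi_n(\beta+h/n)-\Phi_n(\beta)-h\Phi_n'(\beta)/n$$

lie between $0$ and $e^{-2b}h^2/200$. Let $\gamma_n(h)$ be the last term of (6.1), evaluated at $\beta+h/n$. It is uniformly bounded by Lemma 4.2. A suitable translate of $-\mathcal H_n/n$ has cumulant generating function

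$$K_n(h)=\tfrac12f''(\beta)h^2+a_n(h)+\gamma_n(h)-\gamma_n(0)+o(1).$$

Both $K_n$ and $a_n$ are convex and locally bounded. Passing to a further subsequence, we obtain locally uniform limits $K$, $a$ and $\gamma$, where $a$ is convex and $\gamma$ is bounded.

Put $p=\pi/|\alpha'(\beta)|=\pi\cosh\beta\le\pi e^{b+1}$. Consider bounded values of $h$ at which $n\alpha(\beta+h/n)$ is an odd multiple of $\pi$, and the adjacent values at which it is an even multiple. By Lemma 4.2 and local uniform convergence, there is an $h_0$ with

$$\gamma(h_0)\le-\log(3/2),\qquad\gamma(h_0\pm p)=0.$$

The second difference of $a+\gamma$ at $h_0$ with step $p$ is thus at least $2\log(3/2)>0.8$.

Suppose $K$ were a polynomial of degree at most two. Then so would be $a+\gamma$, and the growth bound on $a$ would make its second derivative at most $e^{-2b}/100$. That second difference would then be at most $\pi^2e^2/100<0.8$, a contradiction.

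So, along a subsequence, a translate of $\mathcal H_n/n$ converges to a law that is neither normal nor degenerate. The convergence of types theorem finishes the proof. □

Our second application is to estimation. For regular models, the Bayes risk under squared error is asymptotic to $N^{-1}\int w/J$. In our example no estimator attains this value.

**Proposition 6.1:** *For the family of Theorem 2.2, any prior satisfying Condition 2, and any estimators $\tilde\theta_n$,*

$$\liminf_{n\to\infty}NE(\tilde\theta_n-\Theta)^2>\int\frac{w(\theta)}{J(\theta)}\,d\theta.$$

**Proof:** It suffices to consider the posterior mean $\theta^*$. Since $\theta^*-\bar\theta=E(\Theta-\bar\theta\mid X^n)$, Step 2 of Section 3 shows that $\sqrt N(\theta^*-\Theta)$ has bounded fourth moments.

Let $\tilde E$ and $\tilde\Delta_n$ refer to the prior proportional to $w/J$, which also satisfies Condition 2. The entropy of its posterior is at most the cross entropy with $N(\theta^*,(NJ(\theta^*))^{-1})$. Therefore

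$$2\tilde\Delta_n\le\tilde E\Big[NJ(\theta^*)(\theta^*-\Theta)^2-1+\log\frac{J(\Theta)}{J(\theta^*)}\Big].$$

The function $J$ is smooth and positive, so the moment bound lets us replace $J(\theta^*)$ by $J(\Theta)$ with error $o(1)$. This gives

$$NE(\theta^*-\Theta)^2\ge\big(1+2\tilde\Delta_n-o(1)\big)\int w/J,$$

and Theorem 2.2 *d)* applies. □
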